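\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conj}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\vnorm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\fopt}{f_{\rm opt}}
\renewcommand{\d}{\mathrm{d}}

\begin{document}

\title{Sphere Valued Noise Stability Near Correlation One and the Stereographic Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{noise stability, Borell inequality, Poincar\'e inequality, stereographic projection}

\begin{abstract}
Hwang, Neeman, Parekh, Thompson and Wright conjectured that $x/\vnorm{x}$ is the most noise stable mean zero function with values in $S^{2}$, for each correlation $0<\rho<1$. Heilman proved this for small $\rho$, with a stability estimate. We show that an inverse stereographic projection of the plane matches $x/\vnorm{x}$ to first order as $\rho\to1$. So the constant in the stability estimate is at most of order $(1-\rho)^{3/2}$, although the noise sensitivity has order $1-\rho$. We also prove a matching lower bound. In every dimension, the Gaussian Dirichlet energy of an $S^{2}$-valued function $f$ is at least $2(1-\vnorm{\E f})$, provided that $f$ is continuous, or $f$ is axially equivariant, or $\vnorm{\E f}\geq2/3$. Equality is attained at every value of the mean. Consequently, the conjecture holds for $K$-Lipschitz functions when $1-\rho\leq cK^{-4}$. The conjecture for general measurable functions remains open near $\rho=1$.
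\end{abstract}
\maketitle

\section{Introduction}

The noise stability of a sphere valued function $f$ is the expected inner product of $f(X)$ and $f(Y)$, where $X,Y$ are standard Gaussian vectors with correlation $\rho$. For $\{-1,1\}$-valued functions and $\rho>0$, Borell \cite{Bor85} identified the maximizer at each value of the mean: it is given by a half space. For $S^{2}$-valued functions, which describe the product states of Quantum MAX-CUT, a maximizer was conjectured in \cite{HNP21} when the mean is zero. Heilman confirmed that conjecture for $\rho<.104$ \cite{Hei23}, and later for $\rho\leq.5843$ \cite{Hei26}.

This paper concerns the other end of the range, $\rho\to1^{-}$. There we find a second extremal function. It is smooth, it depends on only two variables, and it limits how far the stability estimate of \cite{Hei23} can be extended. It also belongs to a family that contains one function for each length of the mean. Our main result is a Poincar\'e inequality for which this whole family gives equality.

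\subsection{Some Notation}

We write $\gamma_{n}$ for the standard Gaussian measure on $\R^{n}$ and $\E$ for the integral against it. For real or complex vectors, $\langle u,v\rangle:=\mathrm{Re}\sum_{i}u_{i}\overline{v_{i}}$. Norms of vectors and matrices are Euclidean. The space $W^{1,2}(\gamma_{n})$ consists of those $f$ with $\E(\vnorm{f}^{2}+\vnorm{\nabla f}^{2})<\infty$, and it embeds compactly in $L^{2}(\gamma_{n})$.

\begin{definition}[\textbf{Noise Stability}]
For $0<\rho<1$, let $T_{\rho}f(x):=\int f(\rho x+y\sqrt{1-\rho^{2}})\,\d\gamma_{n}(y)$, and let $\Stab_{\rho}(f):=\E\langle f,T_{\rho}f\rangle$.
\end{definition}

In the orthonormal Hermite basis,
\begin{equation}\label{herm}
\Stab_{\rho}(f)=\sum_{\alpha}\rho^{|\alpha|}\vnorm{\widehat{f}(\alpha)}^{2},\qquad
\E\vnorm{\nabla f}^{2}=\sum_{\alpha}|\alpha|\,\vnorm{\widehat{f}(\alpha)}^{2}.
\end{equation}
So, when $f$ is sphere valued,
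\begin{equation}\label{limit}
\frac{1-\Stab_{\rho}(f)}{1-\rho}\quad\mbox{increases to}\quad\E\vnorm{\nabla f}^{2}\quad\mbox{as }\rho\to1^{-}.
\end{equation}

\begin{definition}[\textbf{Axial Equivariance}]
Let $n\geq2$, and let $R_{\theta}$ rotate the first two coordinates of a vector by the angle $\theta$. We call $f\colon\R^{n}\to S^{2}$ \textbf{axially equivariant} if $f\circ R_{\theta}=R_{\theta}\circ f$ for all $\theta$.
\end{definition}

\subsection{Vector-Valued Borell Inequality}

Let $\fopt(x):=(x_{1},x_{2},x_{3})/\sqrt{x_{1}^{2}+x_{2}^{2}+x_{3}^{2}}$.

\begin{conj}[{\cite{HNP21}}]\label{conj}
If $0<\rho<1$ and $f\colon\R^{n}\to S^{2}$ is measurable with $\E f=0$, then $\Stab_{\rho}(f)\leq\Stab_{\rho}(\fopt)$.
\end{conj}

When $n=3$ and $\E f=0$, the stability estimate of \cite{Hei23} reads
\begin{equation}\label{stable}
\Stab_{\rho}(f)\leq\Stab_{\rho}(\fopt)-c(\rho)\,\E\big[\phi_{\rho}\vnorm{\overline{f}}^{2}\big],
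\end{equation}
with $c(\rho)=.98-9.4\rho$ for $0<\rho<.104$. Here $\phi_{\rho}(x):=\coth(\rho\vnorm{x})-1/(\rho\vnorm{x})$, and $\overline{f}(x)$ is the average of $f$ on the centered sphere through $x$.

\subsection{Our Results}

For $a>0$ and $n\geq2$, define the inverse stereographic projection
$$f_{a}(x):=\frac{(2ax_{1},\,2ax_{2},\,a^{2}-r^{2})}{a^{2}+r^{2}},\qquad r:=\sqrt{x_{1}^{2}+x_{2}^{2}}.$$
Then $\E f_{a}=(0,0,m(a))$, where $m(a)$ increases continuously from $-1$ to $1$. Let $a_{0}$ be the zero of $m$.

\begin{theorem}[\textbf{Main}]\label{main}
Let $n\geq1$ and let $f\colon\R^{n}\to S^{2}$ belong to $W^{1,2}(\gamma_{n})$. Assume at least one of the following:
\begin{itemize}
\item[(a)] $f$ is continuous, or $n\leq2$;
\item[(b)] $f$ is axially equivariant;
\item[(c)] $\vnorm{\E f}\geq2/3$.
\end{itemize}
Then
\begin{equation}\label{poin}
\E\vnorm{\nabla f}^{2}\geq2(1-\vnorm{\E f})=\min_{p\in S^{2}}\E\vnorm{f-p}^{2}.
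\end{equation}
Equality holds for $\fopt$, and for $f_{a}$ whenever $a\geq a_{0}$.
\end{theorem}

The usual Gaussian Poincar\'e inequality takes the minimum over $p\in\R^{3}$, and it gives only $1-\vnorm{\E f}^{2}$. At mean zero, \eqref{poin} doubles that bound, and by \eqref{limit} it is the limit of Conjecture \ref{conj} as $\rho\to1^{-}$. Below that limit we have the following estimates, which do not depend on the dimension.

\begin{theorem}[\textbf{Noise Stability at a Given Mean}]\label{mean}
Let $0<\rho<1$ and $f\colon\R^{n}\to S^{2}$.
\begin{itemize}
\item[(i)] If $f$ is $K$-Lipschitz, then $\Stab_{\rho}(f)\leq1-2(1-\vnorm{\E f})(1-\rho)+4K^{2}(1-\rho)^{2}$.
\item[(ii)] If $f$ is measurable and $\vnorm{\E f}\geq2/3$, then $\Stab_{\rho}(f)\leq1-2(1-\vnorm{\E f})(1-\rho)+o(1-\rho)$ as $\rho\to1^{-}$, uniformly in $f$ and $n$.
\item[(iii)] If $f=f_{a}$ with $a\geq a_{0}$, then $\Stab_{\rho}(f)\geq1-2(1-\vnorm{\E f})(1-\rho)$.
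\end{itemize}
\end{theorem}

\begin{theorem}[\textbf{Size of the Deficit}]\label{gap}
There are absolute constants $C,c>0$ such that the following holds for $1/2\leq\rho<1$.
\begin{itemize}
\item[(i)] If \eqref{stable} holds for all mean zero $f\colon\R^{3}\to S^{2}$, then $c(\rho)\leq C(1-\rho)^{3/2}$.
\item[(ii)] Let $n\geq2$ and $K\geq2$. With the supremum taken over mean zero $K$-Lipschitz functions $f\colon\R^{n}\to S^{2}$,
$$\Big|\Stab_{\rho}(\fopt)-\sup_{f}\Stab_{\rho}(f)-\frac{16\sqrt{2}}{3\pi}(1-\rho)^{3/2}\Big|\leq CK^{2}(1-\rho)^{2}.$$
In particular, these functions satisfy Conjecture \ref{conj} when $1-\rho\leq cK^{-4}$.
\end{itemize}
\end{theorem}

So the deficit of the fixed function $f_{a_{0}}$ is a vanishing fraction of the noise sensitivity $1-\Stab_{\rho}(\fopt)$. This cannot happen in Borell's inequality, where the deficit of a fixed set other than a half space stays comparable to the noise sensitivity of a half space, or larger \cite{Eld15}.

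Case (a) of Theorem \ref{main} is the case $d=2$ of an inequality for pure quantum states.

\begin{theorem}[\textbf{Complex Projective Space}]\label{proj}
Let $d\geq2$. Let $P\in W^{1,2}(\gamma_{n})$ take values in the rank one orthogonal projections on $\C^{d}$. If $P$ is continuous or $n\leq2$, then
\begin{equation}\label{projeq}
\tfrac12\E\vnorm{\nabla P}^{2}\geq1-\lambda_{\max}(\E P).
\end{equation}
\end{theorem}

\begin{remark}
We do not prove \eqref{poin} when (a), (b) and (c) all fail. Approximation cannot remove these assumptions, since $\fopt$ is not a $W^{1,2}$ limit of smooth $S^{2}$-valued functions \cite[Section 4]{SU83}. We therefore neither prove nor disprove Conjecture \ref{conj} in full for any new $\rho$.
\end{remark}

\begin{remark}
Theorem \ref{main}(a) is false for the target $S^{3}$. The smooth function $g(x):=(x\sin\vnorm{x}/\vnorm{x},\,\cos\vnorm{x})$ on $\R^{3}$ has mean zero, and $\E\vnorm{\nabla g}^{2}=1+2\E[\sin^{2}\vnorm{x}/\vnorm{x}^{2}]=2-e^{-2}$. So $g$ is more noise stable than $\fopt$ when $\rho$ is near $1$. The spherical shell estimates of \cite{Hei23,Hei26} on $\R^{3}$ make no use of the dimension of the target, so they cannot reach such $\rho$.
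\end{remark}

\subsection{Method and Related Work}

A minimizing sequence for \eqref{projeq} could lose continuity. We instead minimize an abelian Higgs energy with $d$ scalar fields (as in \cite{VA91}), with a Gaussian weight and a penalty on the mean. Its minimizers are smooth. The second variation along translations bounds the number of variables they use, an idea from \cite{HT21,HNP21}. We then multiply the translations by $i$ and by an unused variable. These variations force a minimizer to be holomorphic, and an integrality condition at the origin then forces it to be constant.

Deducing holomorphicity from stability by applying a complex structure to a variation is an old idea \cite{LS73,SY80,BL81,Mic84}. For the abelian Higgs model with one scalar field, Cheng \cite{Che20} did so on $S^{2}$ and $T^{2}$, and Badran \cite{Bad26} obtained a constant complex structure on $\R^{4}$ under an energy growth bound. In Lemma \ref{holo} the dimension is arbitrary. The step that allows this is to optimize over the variation of the gauge field, and then to use the positivity of a Green kernel. The proof of case (b) adapts the Gaussian rotation argument of Maurey and Pisier \cite{Pis86}.

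\section{Preliminaries: The Two Extremal Functions}

\begin{lemma}\label{stereo}
The function $f_{a}$ is $(2/a)$-Lipschitz, and $\E\vnorm{\nabla f_{a}}^{2}=2(1-m(a))$. Also $a_{0}\geq1$.
\end{lemma}
\begin{proof}
On $\R^{2}$, $f_{a}$ is conformal with stretch factor $2a/(a^{2}+r^{2})$. Hence
$$\vnorm{\nabla f_{a}}^{2}=\frac{8a^{2}}{(a^{2}+r^{2})^{2}}=4\,\mathrm{div}\frac{(x_{1},x_{2})}{a^{2}+r^{2}}.$$
Integrating by parts, $\E\vnorm{\nabla f_{a}}^{2}=4\E[r^{2}/(a^{2}+r^{2})]=2(1-m(a))$. When $a=a_{0}$, the function $q:=a^{2}/(a^{2}+r^{2})$ has mean $1/2$, so $2=8a_{0}^{-2}\E q^{2}\geq2a_{0}^{-2}$.
\end{proof}

\begin{lemma}\label{expand}
For $1/2\leq\rho<1$,
$$\Stab_{\rho}(\fopt)=1-2(1-\rho)+\frac{16\sqrt{2}}{3\pi}(1-\rho)^{3/2}+O((1-\rho)^{2}).$$
\end{lemma}
\begin{proof}
It is known that $\Stab_{\rho}(\fopt)=\frac{8\rho}{3\pi}\,{}_{2}F_{1}(\frac12,\frac12;\frac52;\rho^{2})$; see \cite{HNP21} or \cite[Eq.~(3)]{Hei26}. By Euler's integral, this equals
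$$\frac{4\rho}{\pi}\int_{0}^{1}\frac{1-t^{2}}{\sqrt{1-\rho^{2}t^{2}}}\,\d t
=\frac{2}{\pi\rho^{2}}\Big((2\rho^{2}-1)\arcsin\rho+\rho\sqrt{1-\rho^{2}}\Big).$$
With $\rho=\cos\theta$, the right side is $2-\rho^{-2}+\frac{2}{\pi\rho^{2}}(\frac12\sin2\theta-\theta\cos2\theta)$. The last bracket is $\frac43\theta^{3}+O(\theta^{5})$, and $\theta^{2}=2(1-\rho)+O((1-\rho)^{2})$.
\end{proof}

Together with \eqref{limit}, these lemmas give the equality statements of Theorem \ref{main}, and they give Theorem \ref{mean}(iii).

\section{Preliminaries: A Relaxed Problem}

Fix $d\geq2$ and $0<\epsilon<1$. Let $\partial_{k}^{*}:=x_{k}-\partial_{k}$ be the adjoint of $\partial_{k}$ in $L^{2}(\gamma_{n})$. Put $\cN:=\sum_{k}\partial_{k}^{*}\partial_{k}$, and put $\delta b:=\sum_{k}\partial_{k}^{*}b_{k}$ for a vector field $b\in W^{1,2}(\gamma_{n})$. Since $[\partial_{j},\partial_{k}^{*}]=1_{\{j=k\}}$,
\begin{equation}\label{hodge}
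\E\Big[\sum_{j<k}(\partial_{j}b_{k}-\partial_{k}b_{j})^{2}+(\delta b)^{2}\Big]=\E\big[\vnorm{\nabla b}^{2}+\vnorm{b}^{2}\big].
\end{equation}

Consider pairs $\psi\colon\R^{n}\to\C^{d}$ and $A\colon\R^{n}\to\R^{n}$ in $W^{1,2}(\gamma_{n})$, with $\psi$ bounded. Denote
$$D_{k}:=\partial_{k}-iA_{k},\qquad F_{jk}:=\partial_{j}A_{k}-\partial_{k}A_{j},\qquad h:=\frac{1-\vnorm{\psi}^{2}}{2\epsilon^{2}},$$
so that $[D_{j},D_{k}]=-iF_{jk}$. For a Hermitian matrix $M$, let $\Psi(M):=\epsilon\log\mathrm{tr}\,e^{M/\epsilon}$. This function is smooth and increasing in the positive semidefinite order, and
\begin{equation}\label{soft}
\lambda_{\max}(M)\leq\Psi(M)\leq\lambda_{\max}(M)+\epsilon\log d.
\end{equation}
Define
$$\mathcal{G}(\psi,A):=\E\Big[\vnorm{D\psi}^{2}+\epsilon^{2}\sum_{j<k}F_{jk}^{2}+\epsilon^{2}h^{2}\Big]+\Psi(\E\psi\psi^{*}),\qquad\mu_{n}:=\inf\mathcal{G}.$$
Adding a dummy variable shows that $\mu_{n+1}\leq\mu_{n}$. Let $\Lambda:=e^{M/\epsilon}/\mathrm{tr}\,e^{M/\epsilon}$ be the gradient of $\Psi$ at $M=\E\psi\psi^{*}$. All eigenvalues of $\Lambda$ lie in the open interval $(0,1)$.

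\begin{lemma}[\textbf{Existence and First Variation}]\label{exist}
The infimum $\mu_{n}$ is attained by a smooth pair with $\vnorm{\psi}\leq1$ and $\delta A=0$. This pair satisfies
\begin{gather}
\sum_{k}(x_{k}-D_{k})D_{k}\psi=(h-\Lambda)\psi,\label{el1}\\
\epsilon^{2}(\cN+1)A_{k}=\epsilon^{2}\sum_{j}\partial_{j}^{*}F_{jk}=\langle D_{k}\psi,i\psi\rangle.\label{el2}
\end{gather}
\end{lemma}
\begin{proof}
Replacing $\psi$ by $\psi/\max(1,\vnorm{\psi})$ increases no term of $\mathcal{G}$. Solve $\cN\theta=\delta A$, and replace $(\psi,A)$ by $(e^{-i\theta}\psi,A-\nabla\theta)$. This stays in our class, preserves $\mathcal{G}$, and makes $\delta A=0$. After these changes, a minimizing sequence is bounded in $W^{1,2}(\gamma_{n})$ by \eqref{hodge}. A subsequence converges weakly in that space, strongly in $L^{2}(\gamma_{n})$, and almost everywhere. Its limit is a minimizer by lower semicontinuity.

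Compactly supported variations give \eqref{el1} and the second equality in \eqref{el2}, in the weak sense. The first equality in \eqref{el2} uses $\delta A=0$, which also turns \eqref{el1} into
\begin{equation}\label{el3}
\cN\psi=-2i\sum_{k}A_{k}\partial_{k}\psi-\vnorm{A}^{2}\psi+(h-\Lambda)\psi.
\end{equation}

Smoothness follows by a bootstrap like that in \cite[Appendix]{PS21}. All spaces in this paragraph are local. Suppose $\psi,A\in W^{1,p}$ with $p\geq2$. Let $\tau:=\min(1/n,1/(4p))$ and $1/p_{j}:=1/p-j\tau$ for $j=1,2$. By \eqref{el2}, $A\in W^{2,p}\subseteq W^{1,p_{1}}\cap L^{p_{2}}$. Since $1/p+1/p_{2}=2/p_{1}<1$, equation \eqref{el3} gives $\psi\in W^{2,p_{1}/2}$. As $\psi$ is bounded, the Gagliardo--Nirenberg inequality gives $\psi\in W^{1,p_{1}}$. Iterating, $\psi,A\in W^{1,p}$ for all finite $p$. Elliptic $L^{p}$ and Schauder estimates complete the proof.
\end{proof}

From here on, a \textbf{minimizer} means a pair as in Lemma \ref{exist}.

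\section{Second Variation}

Let $(\psi,A)$ be a minimizer. A variation is a smooth pair $V=(\varphi,b)$ with $\varphi\colon\R^{n}\to\C^{d}$ and $b\colon\R^{n}\to\R^{n}$. Write $|V|^{2}:=\vnorm{\varphi}^{2}+\epsilon^{2}\vnorm{b}^{2}$. When $V$ has compact support, define
\begin{align*}
\mathcal{H}(\varphi)&:=\E\big[\vnorm{D\varphi}^{2}+\langle(1+\Lambda-h)\varphi,\varphi\rangle+\epsilon^{-2}|\psi^{*}\varphi|^{2}\big],\\
\mathcal{B}(b_{k})&:=\E\big[\epsilon^{2}\vnorm{\nabla b_{k}}^{2}+(2\epsilon^{2}+\vnorm{\psi}^{2})b_{k}^{2}\big],\\
Q(V)&:=\mathcal{H}(\varphi)+\sum_{k}\Big(\mathcal{B}(b_{k})-4\E\big[b_{k}\langle D_{k}\psi,i\varphi\rangle\big]\Big).
\end{align*}
Note that $\mathcal{H}(i\varphi)=\mathcal{H}(\varphi)$. Below, $\chi(x)=\chi_{0}(x/R)$, where $0\leq\chi_{0}\leq1$ is smooth, compactly supported and equal to $1$ near the origin. We write $\chi\to1$ for $R\to\infty$.

\begin{lemma}[\textbf{Second Variation}]\label{second}
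There is $C_{0}<\infty$ such that every compactly supported $V=(\varphi,b)$ satisfies
$$Q(V)\geq\E|V|^{2}-C_{0}\vnorm{\E(\varphi\psi^{*}+\psi\varphi^{*})}^{2}.$$
\end{lemma}
\begin{proof}
The coefficient of $t^{2}$ in $\mathcal{G}(\psi+t\varphi,A+tb)$ is nonnegative. The Hessian of $\Psi$ contributes at most $C_{0}\vnorm{\E(\varphi\psi^{*}+\psi\varphi^{*})}^{2}$ to it. The rest is the expected value of
\begin{align*}
&\vnorm{D\varphi}^{2}+\vnorm{b}^{2}\vnorm{\psi}^{2}-2\sum_{k}b_{k}\big(\langle D_{k}\varphi,i\psi\rangle+\langle D_{k}\psi,i\varphi\rangle\big)\\
&\qquad+\epsilon^{2}\sum_{j<k}(\partial_{j}b_{k}-\partial_{k}b_{j})^{2}+\epsilon^{-2}\langle\varphi,\psi\rangle^{2}+\langle(\Lambda-h)\varphi,\varphi\rangle.
\end{align*}
Substitute $\langle D_{k}\varphi,i\psi\rangle=\partial_{k}\langle\varphi,i\psi\rangle+\langle D_{k}\psi,i\varphi\rangle$. Integration by parts produces the term $-2\E[(\delta b)\langle\varphi,i\psi\rangle]$. Cancel it by adding the nonnegative quantity $\E(\epsilon\,\delta b+\epsilon^{-1}\langle\varphi,i\psi\rangle)^{2}$. By \eqref{hodge} and $|\psi^{*}\varphi|^{2}=\langle\varphi,\psi\rangle^{2}+\langle\varphi,i\psi\rangle^{2}$, the sum is $Q(V)-\E|V|^{2}$.
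\end{proof}

The variation corresponding to translation in the $j$th direction is $V_{j}:=(D_{j}\psi,(F_{jk})_{k=1}^{n})$. For $w\in\R^{n}$, let $V_{w}:=\sum_{j}w_{j}V_{j}$. Then $\E|V_{w}|^{2}<\infty$. Denote also
$$g_{jk}:=\langle D_{k}\psi,D_{j}\psi\rangle,\qquad\omega_{jk}:=\langle D_{k}\psi,iD_{j}\psi\rangle.$$

\begin{lemma}[\textbf{Translations}]\label{trans}
We have $Q(\chi V_{w})=\E[\vnorm{\nabla\chi}^{2}|V_{w}|^{2}]$. If $\E\,\partial_{w}(\psi\psi^{*})=0$, then $V_{w}=0$.
\end{lemma}
\begin{proof}
Let $\cN_{A}:=\sum_{k}(x_{k}-D_{k})D_{k}$. Commuting derivatives,
$$D_{j}\cN_{A}\psi=(\cN_{A}+1)D_{j}\psi-i\Big(\sum_{k}\partial_{k}^{*}F_{jk}\Big)\psi+2i\sum_{k}F_{jk}D_{k}\psi.$$
Apply $D_{j}$ to \eqref{el1}. Using \eqref{el2} and $\partial_{j}h=-\epsilon^{-2}\langle D_{j}\psi,\psi\rangle$, we get
\begin{equation}\label{lin1}
(\cN_{A}+1+\Lambda-h+\epsilon^{-2}\psi\psi^{*})D_{j}\psi+2i\sum_{k}F_{jk}D_{k}\psi=0.
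\end{equation}
Next take the curl of \eqref{el2}. Since $\partial_{j}\cN=(\cN+1)\partial_{j}$, we get
\begin{equation}\label{lin2}
\big(\epsilon^{2}(\cN+2)+\vnorm{\psi}^{2}\big)F_{jk}-2\omega_{jk}=0.
\end{equation}
Pair \eqref{lin1} with $\chi^{2}D_{j}\psi$, pair \eqref{lin2} with $\chi^{2}F_{jk}$, add over $k$, and integrate by parts. This proves the first claim for $w=e_{j}$, and rotating coordinates proves it for every $w$.

For the second claim, apply Lemma \ref{second} to $\chi V_{w}$ and let $\chi\to1$. Since $\partial_{j}(\psi\psi^{*})=(D_{j}\psi)\psi^{*}+\psi(D_{j}\psi)^{*}$, the result is $0\geq\E|V_{w}|^{2}$.
\end{proof}

\begin{lemma}[\textbf{Dimension Reduction}]\label{dim}
If $n\geq d^{2}$, then $Q(V)\geq0$ for every compactly supported $V$.
\end{lemma}
\begin{proof}
First take a minimizer on $\R^{n+1}$. The linear map $w\mapsto\E\,\partial_{w}(\psi\psi^{*})$ has values in a space of real dimension $d^{2}<n+1$. After a rotation, Lemma \ref{trans} gives $V_{n+1}=0$. Then $A_{n+1}=0$ by \eqref{el2}, so $\partial_{n+1}\psi=0$ and $\partial_{n+1}A=0$. Therefore $\mu_{n+1}=\mu_{n}$.

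It follows that any minimizer on $\R^{n}$ is also a minimizer on $\R^{n+1}$. Apply Lemma \ref{second} there to $\eta(x_{n+1})V$, where $\eta$ is odd, smooth and compactly supported. The term containing $C_{0}$ vanishes, so
$$\E\eta^{2}\cdot Q(V)+\E(\eta')^{2}\cdot\E|V|^{2}\geq\E\eta^{2}\cdot\E|V|^{2}.$$
Now let $\eta$ tend to the function $t\mapsto t$ in $W^{1,2}(\gamma_{1})$.
\end{proof}

\begin{lemma}[\textbf{Minimizers are Holomorphic}]\label{holo}
If $n\geq d^{2}$, there is a real skew-symmetric $n\times n$ matrix $J$, with eigenvalues in $\{0,i,-i\}$, such that
\begin{equation}\label{cr}
\sum_{k}J_{jk}D_{k}\psi=iD_{j}\psi,\qquad\forall\,1\leq j\leq n.
\end{equation}
\end{lemma}
\begin{proof}
On $L^{2}(\gamma_{n})$, let $\mathcal{K}:=(\epsilon^{2}(\cN+2)+\vnorm{\psi}^{2})^{-1}$. Completing the square, for real $q\in L^{2}(\gamma_{n})$,
\begin{equation}\label{square}
\sup_{\beta\in C_{c}^{\infty}}\big(4\E[\beta q]-\mathcal{B}(\beta)\big)=4\E[q\,\mathcal{K}q].
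\end{equation}
Lemma \ref{trans} and \eqref{square} give
$$\mathcal{H}(\chi D_{j}\psi)\leq\E\big[\vnorm{\nabla\chi}^{2}|V_{j}|^{2}\big]+4\sum_{k}\E\big[\chi\omega_{jk}\,\mathcal{K}(\chi\omega_{jk})\big].$$
On the other hand, use Lemma \ref{dim} with $\varphi=-i\chi D_{j}\psi$, and optimize over $b$. Since $\langle D_{k}\psi,i\varphi\rangle=\chi g_{jk}$,
$$\mathcal{H}(\chi D_{j}\psi)=\mathcal{H}(\varphi)\geq4\sum_{k}\E\big[\chi g_{jk}\,\mathcal{K}(\chi g_{jk})\big].$$

The operator $\mathcal{K}$ has a strictly positive kernel $\kappa(x,y)$ with respect to $\gamma_{n}$. Indeed, each $T_{t}$ has such a kernel, $0\leq1-\vnorm{\psi}^{2}\leq1$, and
$$\mathcal{K}=\sum_{l\geq0}\mathcal{K}_{0}\big((1-\vnorm{\psi}^{2})\mathcal{K}_{0}\big)^{l},\qquad
\mathcal{K}_{0}:=\big(\epsilon^{2}(\cN+2)+1\big)^{-1}=\epsilon^{-2}\int_{0}^{1}t^{1+\epsilon^{-2}}T_{t}\,\d t.$$
The series converges because $\mathcal{K}_{0}$ has operator norm less than $1$.

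Let $\psi_{1},\ldots,\psi_{d}$ be the components of $\psi$. Since $g_{jk}+i\omega_{jk}=\sum_{l}\overline{D_{j}\psi_{l}}\,D_{k}\psi_{l}$, we have
$$\sum_{j,k}\big(g_{jk}(x)g_{jk}(y)-\omega_{jk}(x)\omega_{jk}(y)\big)=\sum_{l,l'}\Big|\sum_{j}D_{j}\psi_{l}(x)\,D_{j}\psi_{l'}(y)\Big|^{2}=:Z(x,y).$$
Comparing the two bounds on $\mathcal{H}(\chi D_{j}\psi)$ and summing over $j$,
$$4\iint\kappa(x,y)\chi(x)\chi(y)Z(x,y)\,\d\gamma_{n}(x)\,\d\gamma_{n}(y)\leq\sum_{j}\E\big[\vnorm{\nabla\chi}^{2}|V_{j}|^{2}\big].$$
The right side tends to $0$ as $\chi\to1$. By Fatou's lemma and continuity, $Z=0$ everywhere.

Let $U\subseteq\C^{n}$ be the complex span of the vectors $(D_{j}\psi_{l}(x))_{j=1}^{n}$, over all $l$ and $x$. We have shown that $\sum_{j}u_{j}v_{j}=0$ for $u,v\in U$. That is, $U$ is orthogonal to $\overline{U}$. Let $J$ act as $i$ on $U$, as $-i$ on $\overline{U}$, and as $0$ on the orthogonal complement of both. Then $J$ is skew-Hermitian and commutes with conjugation, so it is real and skew-symmetric.
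\end{proof}

\begin{lemma}[\textbf{Value of the Minimum}]\label{value}
For all $n\geq1$, we have $\mu_{n}\geq1-\epsilon^{2}$.
\end{lemma}
\begin{proof}
Since $\mu_{n}$ is nonincreasing, we may assume $n\geq d^{2}$. By \eqref{cr},
$$\sum_{j}D_{j}D_{j}\psi=-\frac{i}{2}\sum_{j,k}J_{jk}[D_{j},D_{k}]\psi=-\frac12\sum_{j,k}J_{jk}F_{jk}\psi.$$
So \eqref{el1} becomes a first order equation,
\begin{equation}\label{euler}
\sum_{k}x_{k}D_{k}\psi=(\nu(x)-\Lambda)\psi,
\end{equation}
where $\nu:=h-\frac12\sum_{j,k}J_{jk}F_{jk}$ is smooth and real valued.

Use an orthonormal basis of $\C^{d}$ in which $\Lambda$ is diagonal, with entries $\Lambda_{l}$. Suppose $\psi_{l}(x)\neq0$ for some $x$, and let $y(t):=\psi_{l}(tx)$. By \eqref{euler}, $ty'(t)=(\nu(0)-\Lambda_{l}+t\zeta(t))y(t)$ for some smooth complex function $\zeta$ on $[0,1]$. Thus
$$y(t)=y(1)\,t^{\nu(0)-\Lambda_{l}}\exp\Big(-\int_{t}^{1}\zeta\Big),\qquad0<t\leq1.$$
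Since $y$ is smooth at $t=0$, the exponent $\nu(0)-\Lambda_{l}$ is an integer. All of the $\Lambda_{l}$ lie in $(0,1)$, so the nonzero components of $\psi$ share one value of $\Lambda_{l}$.

Hence $\sum_{k}x_{k}D_{k}\psi$ is a real multiple of $\psi$ at each point. By \eqref{cr}, $\sum_{j}(Jx)_{j}D_{j}\psi=-i\sum_{k}x_{k}D_{k}\psi$ is an imaginary multiple of $\psi$. So $\psi\psi^{*}$ is constant along the flow $e^{tJ}$. By \eqref{cr} again, it is constant in the directions of $\ker J$. Since $e^{\pi J}=-I$ on $(\ker J)^{\perp}$, the function $\psi\psi^{*}$ is even. Then $\E\,\partial_{w}(\psi\psi^{*})=0$ for every $w$, and Lemma \ref{trans} gives $D\psi=0$.

So $\psi\psi^{*}$ is a constant matrix, with largest eigenvalue $t:=\vnorm{\psi}^{2}$. By \eqref{soft},
$$\mu_{n}\geq\frac{(1-t)^{2}}{4\epsilon^{2}}+t\geq1-\epsilon^{2}.$$
\end{proof}

\section{Proof of Main Theorem: Continuous Case}

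\begin{proof}[Proof of Theorem \ref{proj}]
Assume first that $P=\psi\psi^{*}$, where $\psi$ is a $C^{2}$ unit vector with bounded first and second derivatives. Choose $A_{k}:=\langle\partial_{k}\psi,i\psi\rangle$. Then $h=0$ and $F$ is bounded. Also $\psi^{*}D_{k}\psi=0$, so $\vnorm{\nabla P}^{2}=2\vnorm{D\psi}^{2}$. By Lemma \ref{value} and \eqref{soft},
$$\tfrac12\E\vnorm{\nabla P}^{2}+\epsilon^{2}\E\sum_{j<k}F_{jk}^{2}+\lambda_{\max}(\E P)+\epsilon\log d\geq1-\epsilon^{2}.$$
Letting $\epsilon\to0$ proves \eqref{projeq} for such $P$.

For the general case, let $R\geq1$, and let $B_{R}$ be the closed centered ball of radius $R$. Let $\pi_{R}\colon\R^{n}\to B_{R+2}$ be the radial map that fixes $B_{R}$ and sends radius $R+t$ to radius $R+\arctan t$, for $t>0$. It is $1$-Lipschitz and $C^{2}$, with bounded second derivatives. At radius $R+\arctan t$, the density of the image of $\gamma_{n}$ with respect to $\gamma_{n}$ is at most $(1+t^{2})(1+t)^{n-1}e^{2-t^{2}/2}\leq C_{n}$.

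On $B_{R+2}$, $P$ is a $W^{1,2}$ limit of smooth functions $\widetilde{P}$ with values in the rank one projections. For continuous $P$, this follows by mollifying and then taking the nearest point of the target. For $n=2$, it is the theorem of \cite[Section 4]{SU83} that smooth maps from a disc to a compact manifold are dense among $W^{1,2}$ maps. For $n=1$, $P$ is automatically continuous.

A ball is contractible, so $\widetilde{P}=\widetilde{\psi}\widetilde{\psi}^{*}$ for a smooth unit vector $\widetilde{\psi}$. The first paragraph therefore applies to $\widetilde{P}\circ\pi_{R}$. Moreover,
$$\E\vnorm{\nabla(\widetilde{P}\circ\pi_{R})}^{2}\leq\int_{B_{R}}\vnorm{\nabla\widetilde{P}}^{2}\,\d\gamma_{n}+C_{n}\int_{B_{R+2}\setminus B_{R}}\vnorm{\nabla\widetilde{P}}^{2}\,\d\gamma_{n},$$
and the mean of $\widetilde{P}\circ\pi_{R}$ is within $1-\gamma_{n}(B_{R})$ of $\int_{B_{R}}\widetilde{P}\,\d\gamma_{n}$. Let $\widetilde{P}\to P$, and then let $R\to\infty$.
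\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Write $f=(f^{1},f^{2},f^{3})$, and apply Theorem \ref{proj} to
$$P:=\frac12\begin{pmatrix}1+f^{3}&f^{1}-if^{2}\\ f^{1}+if^{2}&1-f^{3}\end{pmatrix}.$$
Here $\vnorm{\nabla P}^{2}=\frac12\vnorm{\nabla f}^{2}$ and $\lambda_{\max}(\E P)=\frac12(1+\vnorm{\E f})$.
\end{proof}

\section{Proof of Main Theorem: Equivariant Case}

Both $\fopt$ and $f_{a}$ are axially equivariant, so the following argument treats them together.

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $y:=(x_{3},\ldots,x_{n})$. The third coordinate of $f$ is a function $u(r,y)$ on the half space $r>0$. By equivariance, $\vnorm{\partial_{\theta}f}^{2}=1-u^{2}$. Since $f$ is sphere valued, $\vnorm{\nabla u}\leq\sqrt{1-u^{2}}\,\vnorm{\nabla_{r,y}f}$. Therefore
\begin{equation}\label{amgm}
\vnorm{\nabla f}^{2}=\vnorm{\nabla_{r,y}f}^{2}+\frac{1-u^{2}}{r^{2}}\geq\frac{2\vnorm{\nabla u}}{r}.
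\end{equation}
In particular, $u$ is in $W^{1,1}$ for the measure $e^{-r^{2}/2}\,\d r\,\d\gamma_{n-2}(y)$. So it has a trace $u(0,y)=\lim_{r\to0}u(r,y)$. By \eqref{amgm}, $\int_{0}^{1}(1-u^{2})\,\d r/r<\infty$ for almost every $y$, so the trace takes the values $\pm1$.

Let $W,Y,Y'$ be independent standard Gaussian vectors, with $W\in\R^{2}$ and $Y,Y'\in\R^{n-2}$. We claim that
\begin{equation}\label{path}
\E\big|u(\vnorm{W},Y')-u(0,Y)\big|\leq\E\frac{\vnorm{\nabla u}}{r}.
\end{equation}
By density in $W^{1,1}$ and continuity of the trace, it suffices to check \eqref{path} for functions that are smooth up to the boundary. Join the two points by the curve
$$\Gamma(t):=(\vnorm{W}\sin t,\ Y\cos t+Y'\sin t),\qquad0\leq t\leq\pi/2.$$
Choose $t$ uniformly at random. In polar coordinates, we see that $\vnorm{W}\sin t$ and $\vnorm{W}\cos t$ are absolute values of independent standard Gaussians. So $\Gamma(t)$ and $\Gamma'(t)$ are independent, and each is a standard Gaussian in $\R^{n-1}$ conditioned on a positive first coordinate. By symmetry, $\E|\langle v,\Gamma'(t)\rangle|=\sqrt{2/\pi}\,\vnorm{v}$ for any fixed $v$. The left side of \eqref{path} is then at most
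$$\frac{\pi}{2}\E|\langle\nabla u(\Gamma(t)),\Gamma'(t)\rangle|
=\int_{\R^{n-2}}\int_{0}^{\infty}\vnorm{\nabla u}\,e^{-r^{2}/2}\,\d r\,\d\gamma_{n-2}(y)=\E\frac{\vnorm{\nabla u}}{r}.$$

Finally, $|u|\leq1$ and $u(0,Y)=\pm1$. By independence, the left side of \eqref{path} equals $1-\E u(\vnorm{W},Y')\cdot\E u(0,Y)$, which is at least $1-\vnorm{\E f}$. Combine this with \eqref{amgm}.
\end{proof}

\section{Proof of Main Theorem: Large Mean Case}

By \eqref{limit}, Theorem \ref{main}(c) follows from Theorem \ref{mean}(ii), which we now prove.

\begin{proof}[Proof of Theorem \ref{mean}(ii)]
Fix $2/3<s<1$. For $v\in\R^{3}$, let
$$H(v):=\min_{t\geq s}\Big(t+\frac{\vnorm{v}^{2}}{t}\Big)=2\vnorm{v}+\frac{\max(s-\vnorm{v},0)^{2}}{s}.$$
The first formula shows that any random vector $\xi$ satisfies
\begin{equation}\label{huber}
\E H(\xi)\leq H(\E\xi)+s^{-1}\E\vnorm{\xi-\E\xi}^{2}.
\end{equation}
For $f$ with values in the closed unit ball of $\R^{3}$, define
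$$\Phi_{\rho}(f):=\frac{1-\Stab_{\rho}(f)}{1-\rho}+H(\E f).$$
It suffices to show that
\begin{equation}\label{goal}
\liminf_{\rho\to1^{-}}\ \inf_{n,f}\Phi_{\rho}(f)\geq2,
\end{equation}
since $H(v)\leq2\vnorm{v}+(s-2/3)^{2}/s$ when $\vnorm{v}\geq2/3$, and $s$ can be arbitrarily close to $2/3$.

\textbf{Step 1: Reduction to three variables.} Fix $\rho$ and $n$. Since $T_{\rho}$ is compact, $\Phi_{\rho}$ is weakly continuous on our set of functions, so it attains its minimum at some $f$. A constant unit vector shows that $\Phi_{\rho}(f)\leq2$. For $0<\tau<1$ and $y\in\R$, let
$$f^{(y)}(x):=f(\sqrt{1-\tau}\,x_{1}+\sqrt{\tau}\,y,\,x_{2},\ldots,x_{n}).$$
Let $y$ be a standard Gaussian. Averaging over $y$ raises the correlation in the first variable to $\rho+\tau(1-\rho)$, so
$$\E_{y}\Stab_{\rho}(f^{(y)})\geq\Stab_{\rho}(f)+\tau(1-\rho)\sum_{\alpha}\alpha_{1}\rho^{|\alpha|-1}\vnorm{\widehat{f}(\alpha)}^{2}.$$
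As a function of $y$, the mean of $f^{(y)}$ has expected value $\E f$ and variance $\sum_{j\geq1}\tau^{j}\vnorm{\widehat{f}(je_{1})}^{2}$. Use \eqref{huber} in the inequality $\Phi_{\rho}(f)\leq\E_{y}\Phi_{\rho}(f^{(y)})$, and let $\tau\to0$. We get
$$s\sum_{\alpha}\alpha_{1}\rho^{|\alpha|-1}\vnorm{\widehat{f}(\alpha)}^{2}\leq\vnorm{\widehat{f}(e_{1})}^{2}.$$
The same holds in any direction. In terms of $u:=T_{\sqrt{\rho}}f$, it says
\begin{equation}\label{dir}
s\,\E\vnorm{\partial_{w}u}^{2}\leq\vnorm{\E\,\partial_{w}u}^{2},\qquad\forall\,w\in\R^{n}.
\end{equation}
The right side vanishes on a subspace of codimension at most $3$. So we may regard $u$ as a function on $\R^{3}$. By \eqref{herm} and $j\rho^{j}\leq(1-\rho^{j})/(1-\rho)$,
\begin{equation}\label{bounds}
\E\vnorm{\nabla u}^{2}+H(\E u)\leq\Phi_{\rho}(f)\leq2,\qquad\vnorm{u}\leq1,\qquad1-\E\vnorm{u}^{2}\leq2(1-\rho).
\end{equation}

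\textbf{Step 2: Reduction to two variables.} Take a sequence of pairs $(\rho,n)$ along which the minimum of $\Phi_{\rho}$ tends to the left side of \eqref{goal}. By \eqref{bounds}, a subsequence of the corresponding functions $u$ converges weakly in $W^{1,2}(\gamma_{3})$ and strongly in $L^{2}(\gamma_{3})$. Call the limit $u$ again. It is $S^{2}$-valued, it satisfies \eqref{dir}, and $\E\vnorm{\nabla u}^{2}+H(\E u)$ is at most the left side of \eqref{goal}.

Suppose the three partial derivatives of $u$ are linearly independent. Choose $w_{1},w_{2},w_{3}$ so that the functions $v_{j}:=\partial_{w_{j}}u$ are orthonormal in $L^{2}(\gamma_{3})$. Each $v_{j}$ is pointwise orthogonal to $u$. So \eqref{dir} and Bessel's inequality give
$$3s\leq\sum_{j=1}^{3}\vnorm{\E v_{j}}^{2}=\sum_{k=1}^{3}\sum_{j=1}^{3}\big(\E\langle v_{j},e_{k}-u_{k}u\rangle\big)^{2}\leq\sum_{k=1}^{3}\E(1-u_{k}^{2})=2.$$
This contradicts $s>2/3$. After a rotation, $u$ therefore depends on two variables. Theorem \ref{main}(a) with $n=2$ gives $\E\vnorm{\nabla u}^{2}+H(\E u)\geq2$, which proves \eqref{goal}.
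\end{proof}

\section{Proof of the Deficit Bounds}

\begin{proof}[Proof of Theorem \ref{mean}(i)]
Since $\nabla f$ has rank at most two, $\vnorm{\nabla f}^{2}\leq2K^{2}$. Let $0<t<1$, $u:=T_{\sqrt{t}}f$ and $\eta:=2K^{2}(1-t)$. The Gaussian Poincar\'e inequality for $y\mapsto f(\sqrt{t}\,x+\sqrt{1-t}\,y)$ gives $1-\vnorm{u(x)}^{2}\leq\eta$ for every $x$.

If $\eta<1$, then $v:=u/\vnorm{u}$ is smooth, $\vnorm{\nabla u}^{2}\geq(1-\eta)\vnorm{\nabla v}^{2}$, and $\vnorm{\E v}\leq\vnorm{\E f}+\eta$. Applying Theorem \ref{main}(a) to $v$,
$$\E\vnorm{\nabla u}^{2}\geq2(1-\eta)(1-\vnorm{\E f}-\eta)\geq2(1-\vnorm{\E f})-4\eta.$$
The final lower bound is trivial if $\eta\geq1$. By \eqref{herm}, $\frac{\d}{\d t}\Stab_{t}(f)=t^{-1}\E\vnorm{\nabla u}^{2}\geq\E\vnorm{\nabla u}^{2}$. Integrate over $\rho<t<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
By Lemma \ref{stereo}, $f_{a_{0}}$ is $2$-Lipschitz. By parts (i) and (iii) of Theorem \ref{mean}, the supremum in (ii) lies between $1-2(1-\rho)$ and $1-2(1-\rho)+4K^{2}(1-\rho)^{2}$. Lemma \ref{expand} now gives (ii).

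For (i), put $f=f_{a_{0}}$ in \eqref{stable}. We just saw that its deficit is $O((1-\rho)^{3/2})$. On the other hand, $\overline{f}$ is continuous with $\overline{f}(0)=(0,0,1)$, and $\phi_{\rho}\geq\phi_{1/2}>0$ away from the origin. So $\E[\phi_{\rho}\vnorm{\overline{f}}^{2}]$ is at least a positive absolute constant.
\end{proof}

\end{document}
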